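# Lower Bounds on Learning Random Automata with Statistical Queries under Fixed and Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit distribution on binary strings, depending only on $n$, under which learning a random $n$-state deterministic finite acceptor to inverse polynomial error has statistical query complexity $n^{\Omega(\log\log n)}$. The previous lower bound for random acceptors required a distribution chosen after the target. For distributions of that kind we raise the bound for weak learning from $n^{\Omega(\log n)}$ to $n^{\Omega(n)}$, and to $2^{\Omega(L)}$ on strings of length at most $L$, for $3\log n\le L\le n^{1/100}$. The last two bounds are optimal up to the constants in the exponents.

## 1 Introduction

Many learning algorithms can be expressed in the statistical query model of Kearns [11], and Blum et al. [3] showed how to prove unconditional lower bounds in it. Angluin, Eisenstat, Kontorovich and Reyzin [2] extended such bounds to random targets. They embedded parity problems in random DNF formulas, random log-depth decision trees and random deterministic finite acceptors (DFAs), obtaining a bound of the form $n^{\Omega(\log n)}$ in each case.

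For the first two classes this has the right order, since each target is a disjunction over a known set of $n^{O(\log n)}$ conjunctions. For DFAs it is far below the $n^{O(n)}$ cost of exhaustive search. Moreover, all three embeddings let an adversary inspect the target before choosing the distribution on examples. They leave open the possibility that a random target is easy whenever the examples are generated without knowledge of it. We settle both matters for DFAs.

### 1.1 Learning DFAs

Arbitrary DFAs are hard to learn under cryptographic assumptions, by results of Pitt and Warmuth [14], Kearns and Valiant [10], and Daniely and Vardi [5]. Giapitzakis et al. [9] gave a statistical query lower bound under the uniform distribution by constructing $n!$ nearly uncorrelated semiautomata over an alphabet of polynomial size. Every letter in their machines acts as a permutation, which is very unlikely in a uniformly random transition table.

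On the positive side, Freund et al. [8] learn randomly labeled automata from the outputs along a random walk, and Angluin and Chen [1] study random DFAs whose final states are observed. The problem of learning a random DFA from uniform strings and their labels alone was posed in [2] and by Fish and Reyzin [7]. Cheng [4] recently solved it with a polynomial time algorithm based on moments of the labels. This makes it natural to ask whether every distribution that is independent of the target is easy.

To our knowledge, the strongest published statistical query lower bound for uniformly random DFAs remains Theorem 3 of [2]. Its proof shows that, with constant probability over the target, some distribution on strings of length $O(\log^3 n)$ embeds a parity problem on $\Theta(\log^2 n)$ variables.

### 1.2 Lower Bounds

We prove three results. Each holds with probability $1-o(1)$ and applies to computationally unbounded learners that are told the distribution.

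1. There is one efficiently samplable distribution $D_n$, independent of the target, under which reaching error $n^{-\gamma}$ has complexity $n^{\Omega(\log\log n)}$ for every fixed $\gamma>0$ (Theorem 1).
2. If the distribution may depend on the target, weak learning on strings of polynomial length has complexity $n^{\Theta(n)}$ (Theorem 2).
3. If the distribution may depend on the target and the strings have length at most $L$, where $3\log n\le L\le n^{1/100}$, weak learning has complexity $2^{\Theta(L)}$ (Theorem 3). At the length used in [2], this replaces $2^{\Omega(\log^2 n)}$ by $2^{\Omega(\log^3 n)}$.

The first result rests on a comparison of two quantities. A random map on $m$ points is a permutation with probability $2^{-O(m)}$, whereas an unknown permutation costs $2^{\Omega(m\log m)}$ statistical queries to learn. We construct fixed strings that act like independent random maps on $m=\Theta(\log n)$ states. A distribution can then afford enough blind attempts that one of them embeds a permutation problem.

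The strings that contract the state set come from Nicaud's work on synchronization [13]. We must also show that they do not contract it too much. The device of hiding information by exchanging the targets of transitions, used in the second and third results, comes from [2].

## 2 Preliminaries

Let $\Sigma=\{0,1\}$. Logarithms are to base 2, and $n$ is assumed to be large. *With high probability* means with probability $1-o(1)$. Concepts and hypotheses take values in $\{-1,1\}$. We write $\langle g,f\rangle_D=\mathrm E_{x\sim D}[g(x)f(x)]$, so that the error of a hypothesis $h$ is $(1-\langle h,f\rangle_D)/2$.

### 2.1 Learning with Statistical Queries

A statistical query consists of a predicate $\chi$ on labeled examples and a tolerance $\tau$. A valid answer is any number within $\tau$ of $\mathrm E_D[\chi(x,f(x))]$. A *$B$-learner* is a randomized algorithm that makes at most $B$ queries, each of tolerance at least $1/B$, and outputs a hypothesis. Its running time, predicates and hypothesis are otherwise unrestricted.

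Each of our lower bounds asserts that there is a valid way of answering queries against which every $B$-learner fails. Probabilities are over the target and the learner's coins.

Call a random concept $f$ *$\lambda$-diffuse* under $D$ if $\mathrm E_f\langle g,f\rangle_D^2\le\lambda$ for every fixed $g$ with values in $[-1,1]$. The following is the standard argument of [3], adapted to mixtures.

**Lemma 1.** *Let $f$ be $\lambda$-diffuse under $D$, with $\lambda\le1$, and let $B=\lambda^{-1/4}$. Suppose a labeled example is $(x,f(x))$ with $x\sim D$ with probability $\alpha$, and is otherwise drawn from a distribution $\nu$, where $\alpha$ and $\nu$ do not depend on $f$. Then queries can be answered validly so that every $B$-learner has $\Pr[\langle h,f\rangle_D>1/B]\le 2/B$.*

*Proof.* Write a query as $\chi(x,y)=\chi_0(x)+y\chi_1(x)$, where $|\chi_1|\le1$. Its default answer is $\alpha\mathrm E_D\chi_0+(1-\alpha)\mathrm E_\nu\chi$. Give this answer when it is valid, and the exact answer otherwise. The default is valid whenever $|\langle\chi_1,f\rangle_D|\le1/B$.

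Fix the learner's coins and run it on default answers. This determines at most $B$ functions $\chi_1$ and one hypothesis, none depending on $f$. By Markov's inequality, the probability that any of them has correlation with $f$ exceeding $1/B$ in absolute value is at most $(B+1)B^2\lambda\le2/B$. Outside this event the actual run is the default run. ∎

### 2.2 The Permutation Learning Problem

Let $S$ be a set of even size $m\ge4$, let $s_0\in S$, and let $b:S\to\{-1,1\}$ have sum zero. Let $\pi_0$ be the identity, and let $\pi_1,\pi_2$ be known permutations of $S$ generating a 2-transitive group. An unknown tuple of permutations $\pi=(\pi_3,\ldots,\pi_r)$ defines the concept
$$f_\pi(i_1,\ldots,i_t)=b(s_0\pi_{i_1}\cdots\pi_{i_t})$$
on $\{0,\ldots,r\}^t$, where permutations act on the right. As in Giapitzakis et al. [9], we bound correlations by running two machines on the same input. An elementary estimate suffices here.

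**Lemma 2.** *Let $t\ge2(r+1)^3m^6$, and let $\pi$ be uniform in any nonempty set $\mathcal F$ of tuples. Then $f_\pi$ is $(2/|\mathcal F|)$-diffuse under the uniform distribution.*

*Proof.* Let $\pi\ne\pi'$, and consider the permutations $(\pi_i,\pi_i')$ of $S\times S$, with $\pi_i'=\pi_i$ for $i\le2$. Those with $i=1,2$ generate a group with two orbits, the diagonal and its complement. An index with $\pi_i\ne\pi_i'$ joins these orbits, so the whole action is transitive.

Let $A_i$ be the corresponding operators on $\mathbb R^{S\times S}$, and let $A$ be their average. A Euclidean unit vector $\psi$ with sum zero has an entry of absolute value at least $1/m$ and an entry of the opposite sign. Join these by a simple path of fewer than $m^2$ steps. Cauchy–Schwarz along the path gives $\sum_i\|\psi-A_i\psi\|^2\ge m^{-4}$. Since $A_0$ is the identity,
$$\|A\psi\|^2=1-\frac1{(r+1)^2}\sum_{i<j}\|A_i\psi-A_j\psi\|^2\le1-\frac1{(r+1)^2m^4}.$$
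The operator $A$ preserves sums, and $b\otimes b$ has sum zero and norm $m$. Hence
$$|\langle f_\pi,f_{\pi'}\rangle|=|A^t(b\otimes b)(s_0,s_0)|\le me^{-(r+1)m^2}\le(m!)^{-r}\le1/|\mathcal F|.$$
The Gram matrix of the family therefore has norm at most 2. It follows that $\sum_{\pi\in\mathcal F}\langle g,f_\pi\rangle^2\le2$ whenever $|g|\le1$. ∎

We will encode index sequences as binary strings. The lemma still applies, because a function of the string is also a function of the index sequence.

## 3 Random Maps in a Random DFA

This section constructs strings, depending only on $n$, that act as independent random maps on a small set of states.

### 3.1 Model

We use the model of [2]. The state set $Q$ has size $n$ and a fixed start state $q_0$. The targets of the $2n$ transitions are independent and uniform in $Q$, and the labels $b(q)\in\{-1,1\}$ are independent fair signs. We write $q\cdot x$ for the state reached from $q$ on the string $x$, and use the same notation for sets of states. The acceptor $M$ computes $f_M(x)=b(q_0\cdot x)$.

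Given a distribution $p$ on a set $I$, a *$p$-map* is a random map $I\to I$ whose values are independent with law $p$. For a map $\varphi:Q\to Q$, let $\kappa(\varphi)$ be the probability that two independent uniform states have the same image.

### 3.2 Representing Random Maps

Following Nicaud [13], up to minor changes, define
$$w_1=0^n,\qquad w_2=(w_11)^n,\qquad w=(w_21)^n,$$
$$y_j=1^jw\qquad(1\le j\le J=\lfloor n^{1/4}\rfloor).$$
We call the strings $y_j$ *letters*. They have length $O(n^3)$ and form a prefix code. The estimates below on the sizes and disjointness of images are essentially Nicaud's. The additional ingredient is the upper bound on $\kappa$.

**Lemma 3.** *Fix $\varphi:Q\to Q$ with image $I$. Let $\beta:I\to Q$ be uniformly random and let $g=\beta\circ\varphi$.*

*(a) Each fixed state lies in the image of $g^n$ with probability $O(\sqrt{|I|}/n)$.*

*(b) $\mathrm E\,\kappa(g^n)=O(\kappa(\varphi)\sqrt{|I|}\log n)$.*

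*Proof.* Let $p$ be the law of the image under $\varphi$ of a uniform state. Given $x_0$, put $x_j=g^j(x_0)$, and let $\rho$ be the first index at which $\varphi(x_0),\varphi(x_1),\ldots$ repeats a value. Revealing $\beta$ as needed, we may take $x_j=\xi_j$ for $1\le j\le\rho$, where $\xi_1,\xi_2,\ldots$ are independent uniform states. The event $\rho\ge j$ is determined before $\xi_j$ is drawn.

By Maclaurin's inequality, the probability that $j$ samples from $p$ are distinct is largest when $p$ is uniform on $I$. It is therefore at most $\exp(-j(j-1)/(2|I|))$, and $\mathrm E\rho=O(\sqrt{|I|})$.

The image of $g^n$ is the set of cyclic points of $g$. The state $x_0$ is cyclic only if it occurs among $\xi_1,\ldots,\xi_\rho$, which has probability at most $\mathrm E\rho/n$. This proves (a).

For (b), let $x_0=\xi_0$ be uniform too. Let $A$ be the set of values of the sequence $\varphi(x_j)$, and let $c$ be its eventual period. Then
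$$\mathrm E\,p(A)\le\sum_{j\ge0}\Pr[\rho\ge j]\,\mathrm E\,p(\varphi(\xi_j))=\kappa(\varphi)(1+\mathrm E\rho),$$
and for each $1\le i\le n$,
$$\Pr[c=i]\le\sum_{j\ge0}\Pr[\rho\ge j,\ \varphi(\xi_j)=\varphi(\xi_{j+i})]=\kappa(\varphi)(1+\mathrm E\rho).$$
Thus $\mathrm E[p(A)+1/c]$ satisfies the bound claimed in (b).

Condition on this trajectory and start a second one, $x_j'$, at an independent uniform state. Its $\varphi$-values agree with an independent sequence of samples from $p$ up to their first repetition or first visit to $A$. If the repetition comes first, the trajectories never meet.

In the independent sequence, let $\tau$ be the time of the first visit to $A$, and let $\varphi(x_s)$, with $s<\rho$, be the value visited. The time $\tau$ is geometric with parameter $p(A)$ and is independent of $s$. If the visit comes before a repetition, then $\varphi(x'_{\tau+j})=\varphi(x_{s+j})$ for all $j\ge0$. So $x'_n=x_n$ requires $\tau\equiv s\pmod c$.

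A geometric variable falls in a given residue class with probability at most $p(A)+1/c$. Indeed, the first term of the relevant sum is at most $p(A)$, and each later term is at most the average of the $c$ probabilities preceding it. This proves (b). ∎

From now on, let
$$I_1=Q\cdot w_1,\qquad I_2=Q\cdot w_2,\qquad I=Q\cdot w,\qquad U=I_1\cup I_2.$$
Let $p$ be the law of $q\cdot w$ for uniform $q$, and let $\kappa=\sum_qp(q)^2$.

The *first stage* reveals all 0-transitions and the 1-transitions out of $U$. These determine the action of $w$ on every state. The *second stage* reveals the paths labeled $1^J$ from the states of $I$. The 1-transitions revealed by then are those out of
$$R=U\cup\{q\cdot1^j:q\in I,\ 0\le j<J\}.$$

**Lemma 4.** *With high probability the first stage gives*
$$|U|\le n^{0.51},\qquad|I|\le n^{1/7},\qquad\kappa\le n^{-1/9},\qquad I\cap U=\emptyset.$$
*Given such a first stage, with high probability the states $q\cdot1^j$, for $q\in I$ and $0\le j\le J$, are distinct and outside $U$. Moreover, the actions of $y_1,\ldots,y_J$ on $I$ are jointly within $o(1)$ in total variation of independent $p$-maps.*

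*Proof.* We apply Lemma 3 three times, each time using Markov's inequality with a loss of a factor $\log n$.

First let $\varphi$ be the identity and let $\beta$ be given by the 0-transitions. With high probability $|I_1|\le n^{1/2+o(1)}$, and the action of $w_1$ has collision probability at most $n^{-1/2+o(1)}$.

Next let $\varphi$ be the action of $w_1$ and let $\beta$ be given by the 1-transitions out of $I_1$. We get $|I_2|\le n^{1/4+o(1)}$ and collision probability at most $n^{-1/4+o(1)}$. By (a), $\mathrm E|I_2\cap I_1|=O(|I_1|^{3/2}/n)=o(1)$. So with high probability the 1-transitions out of $I_2$ are still unrevealed.

Finally, use these transitions as $\beta$, with $\varphi$ the action of $w_2$. We get $|I|\le n^{1/8+o(1)}$, $\kappa\le n^{-1/8+o(1)}$ and $\mathrm E|I\cap U|=o(1)$.

For the second stage, draw independent uniform states $\xi_{q,j}$ for $q\in I$ and $1\le j\le J$. They are distinct and outside $U\cup I$ except with probability at most $J|I|(J|I|+|U|+|I|)/n=o(1)$. Using them as the successive revealed targets couples the stage so that, on this event, $q\cdot1^j=\xi_{q,j}$. The states $\xi_{q,j}\cdot w$ are independent with law $p$. ∎

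In the *ideal model* we fix such a first stage and let the letters act on $I$ as exactly independent $p$-maps. An event determined by the first stage, the labels and these actions has the same probability in the two models, up to $o(1)$.

### 3.3 Funnels

We next concentrate the distribution $p$ on about $m$ states. The appropriate number of letters depends on $\kappa$, so we list several candidates.

For each power of two $T\le n^{1/7}$, form $\lceil\log n\rceil$ strings, each a concatenation of $T$ letters, never using any letter twice. Let $\mathcal Z$ be the resulting list. It has at most $\log^2n$ members, uses $O(n^{1/7}\log n)$ letters, and depends only on $n$. For $z\in\mathcal Z$, let $p_z$ be the law of $q\cdot z$ when $q\sim p$.

Put $K=2^{21}$. An *$m$-funnel* is a pair $(z,S)$ with $z\in\mathcal Z$ and $S\subseteq I$ such that
$$|S|=m,\qquad\sum_{s\in S}b(s)=0,\qquad p_z(s)\ge\frac1{Km}\quad\text{for all }s\in S.$$

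**Lemma 5.** *Let $m=m(n)$ be even, with $m\to\infty$ and $m\le n^{1/100}$. In the ideal model an $m$-funnel exists with high probability.*

*Proof.* Since $m\kappa=o(1)$ and $1/\kappa\le|I|$, one of the listed values of $T$ has $\theta=T\kappa\in[1/(200m),1/(100m))$. Consider a string $z$ of $T$ letters. Put $k=Km$, and call $q$ *heavy* if $p_z(q)\ge1/k$. We show that with probability at least $1/2$ there are $3m$ or more heavy states.

Place tokens at independent samples from $p$ and let them read $z$. Two tokens end together with probability at most $(T+1)\kappa\le2\theta$. Hence $\sum_qp_z(q)^2\le8\theta$ with probability at least $3/4$.

Now use $k$ tokens, and let $Z$ be the number of states they occupy at the end. We bound $Z$ by the usual calculation for Kingman's coalescent [12]. When $i\le k$ states are occupied, Bonferroni's inequality and $\sum_qp(q)^3\le\kappa^{3/2}$ show that the next letter causes a merger with probability at least
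$$\binom i2\kappa-\binom i2^2\kappa^{3/2}\ge\frac12\binom i2\kappa.$$
The expected number of independent $p$-maps needed to reach at most $a$ occupied states is thus at most $\sum_{i>a}4/(i(i-1)\kappa)=4/(a\kappa)$. So $\mathrm EZ\le a+4k/(a\theta)$. Taking $a=\lceil2\sqrt{k/\theta}\rceil$ gives $\mathrm EZ\le4\sqrt{k/\theta}+1$.

Given the maps, a state $q$ that is not heavy is occupied with probability $1-(1-p_z(q))^k\ge kp_z(q)/2$. The expected total mass of such states is therefore at most
$$2\mathrm EZ/k\le8/\sqrt{k\theta}+2/k\le1/8.$$
With probability at least $3/4$, the heavy states have mass at least $1/2$. When both events hold, Cauchy–Schwarz shows that there are at least $1/(32\theta)>3m$ heavy states.

The $\lceil\log n\rceil$ strings with this value of $T$ act independently, so with high probability one of them has $3m$ heavy states. The labels are independent of the maps. With high probability these states include $m/2$ of each label. ∎

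We always select the first funnel in a fixed order. This choice depends only on the first stage, the labels, and the actions of the letters used in $\mathcal Z$.

## 4 A Fixed Distribution

The distribution is a mixture of many attempts to embed the permutation problem. Each attempt has its own letters, so that the other attempts reveal nothing about the permutation hidden in a successful one.

### 4.1 The Distribution

There is a *component* for each pair $(z,i)$ with $z\in\mathcal Z$ and $1\le i\le n^{1/5}$. Assign to it four letters used neither in $\mathcal Z$ nor by any other component. This requires $O(n^{1/5}\log^2n)=o(J)$ letters in all.

Let $Y_0,Y_1,Y_2,Y_3$ be the strings obtained by appending $z$ to each of the four letters. A sample from the component is
$$w\,Y_0\,X_1\cdots X_t,\qquad t=\lceil\log n\rceil^6,$$
where each $X_j$ is chosen independently and uniformly from $Y_1,Y_2,Y_3$ and the empty string.

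The distribution $D_n$ chooses $z$ uniformly, chooses $i$ with probability proportional to $1/i^2$, and samples from component $(z,i)$. It depends only on $n$, can be sampled in expected polynomial time, and produces strings of length at most $n^4$. Component $(z,i)$ has weight at least $1/(2i^2\log^2n)$.

### 4.2 Embedding a Permutation

Let $n^{-1/2}\le\epsilon\le(\log n)^{-5}$, and let $m$ be the largest even integer with $2^{280m}\le1/\epsilon$. Work in the ideal model. Condition on the labels and the letters of $\mathcal Z$, and suppose they give an $m$-funnel $(z,S)$.

Call a component $(z,i)$ *favorable* if the following hold.

1. $q_0\cdot wY_0\in S$.
2. Each of $Y_1,Y_2,Y_3$ permutes $S$.
3. The permutations given by $Y_1$ and $Y_2$ generate a 2-transitive group.

The strings $Y_j$ act as independent $p_z$-maps. The first condition has probability at least $1/K$. A $p_z$-map agrees on $S$ with any given permutation with probability $\prod_{s\in S}p_z(s)$. It therefore permutes $S$ with probability at least $m!/(Km)^m\ge(eK)^{-m}$, and conditioned on this event the permutation is exactly uniform.

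Dixon's theorem [6] states that two independent uniform permutations of $m$ points generate a group containing the alternating group with probability tending to 1. Such a group is 2-transitive for $m\ge4$. For large $m$, a component is thus favorable with probability at least
$$(2K)^{-1}(eK)^{-3m}\ge2^{-69m}.$$

These events are independent for different $i$. With high probability there is a favorable component with $i\le2^{70m}\le\epsilon^{-1/4}\le n^{1/8}$. Its weight in $D_n$ is at least $\sqrt\epsilon/(2\log^2n)\ge4\epsilon$.

### 4.3 Reduction and Correctness

Take the first favorable component. Condition on its index and on all values of all the $p$-maps, except the values on $S$ of the letter that begins its string $Y_3$. The conditioning constrains these remaining values only by requiring that $Y_3$ permute $S$. So $Y_3$ acts on $S$ as a uniform permutation $\pi_3$.

No other component uses this letter. The labeled examples from the other components therefore have a law $\nu$ that is now fixed. The favorable component is an instance of the permutation problem with $r=3$, $s_0=q_0\cdot wY_0$ and $t\ge128m^6$. By Lemma 2, its concept is $(2/m!)$-diffuse.

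A hypothesis with error at most $\epsilon$ under $D_n$ has error at most $1/4$ on this component, and hence correlation at least $1/2$ there. By Lemma 1, a $B$-learner with $B=(m!/2)^{1/4}$ finds such a hypothesis with probability at most $2/B=o(1)$.

The labels of all strings in the support, and the answering rule just described, are determined by the first stage, the state labels and the actions of the letters on $I$. Lemma 4 therefore transfers the conclusion from the ideal model to a random DFA. Since $m=\Theta(\log(1/\epsilon))$, we have proved the following.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n^{-1/2}\le\epsilon\le(\log n)^{-5}$ and*
$$B=(1/\epsilon)^{c\log\log(1/\epsilon)}.$$
*Under the fixed distribution $D_n$, every $B$-learner has probability $o(1)$ of learning a random $n$-state DFA to error at most $\epsilon$. In particular, for every fixed $\gamma>0$, error $n^{-\gamma}$ requires $n^{\Omega(\log\log n)}$ queries or tolerance $n^{-\Omega(\log\log n)}$.*

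### 4.4 Weak Learning

Theorem 1 concerns strong learning, and no fixed distribution $D$ can make weak learning fail with high probability. Given the transitions, $\mathrm E_Df_M=\sum_q\mu(q)b(q)$, where $\mu$ is the law of the final state. This sum of independent signs has variance at least $1/n$. By the Paley–Zygmund inequality, its absolute value is at least $1/(2\sqrt n)$ with probability at least $3/16$. In that case one query finds a constant hypothesis that is a weak predictor.

## 5 Arbitrary Distributions on Long Strings

We now let the distribution depend on the target. To reach $n^{\Omega(n)}$, we hide permutations in a constant fraction of all the transitions. Throughout this section, $m$ is the largest even integer at most $n^{1/100}$, and $(z,S)$ is the selected $m$-funnel.

### 5.1 Returning to the Funnel

Let $\ell=m^2$, and fix $\ell$ disjoint pairs of letters not used in $\mathcal Z$. A *route* consists of one letter from each pair, in order, followed by $z$.

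**Lemma 6.** *Fix distinct $a_1,\ldots,a_m\in I$ and an ordering $s_1,\ldots,s_m$ of $S$. In the ideal model, with probability $1-o(1)$ over these $2\ell$ letters, some route takes $a_j$ to $s_j$ for every $j$. The bound is uniform in the two tuples.*

*Proof.* Place a token on each $a_j$. Say that a route *succeeds* if the tokens remain distinct through its first $\ell-1$ letters and token $j$ ends at $s_j$ for every $j$. Let $X$ count the successful routes, and put $\beta=\prod_jp_z(s_j)\ge(Km)^{-m}$. Then
$$\mathrm EX\ge2^\ell(1-\ell m^2\kappa)\beta=(1-o(1))2^\ell\beta\longrightarrow\infty.$$

Consider two different routes, each with its own tokens. Condition on the maps before the last position at which the routes differ. We may assume that the tokens of each route are still distinct. After this position all $2m$ tokens are at independent samples from $p$. If it is position $\ell$, both routes succeed with probability $\beta^2$.

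Otherwise the tokens now read common letters. For both routes to succeed, a token may merge only with the token of the same index on the other route. Fix $H\subseteq\{1,\ldots,m\}$. The probability that, after position $\ell-1$, exactly the pairs indexed by $H$ have merged and there are no other mergers is at most $(\ell\kappa)^{|H|}$. To see this, specify the position at which each pair merges. Given the past, the disjoint pairs due to merge at a position do so independently, each with probability $\kappa$.

Given this pattern, the last letter and $z$ take all tokens to their destinations with probability $\beta^2/\prod_{j\in H}p_z(s_j)\le\beta^2(Km)^{|H|}$. Summing over $H$, both routes succeed with probability at most
$$\beta^2(1+Km\ell\kappa)^m=(1+o(1))\beta^2,$$
because $m^4\kappa=o(1)$. Thus $\mathrm EX^2\le(1+o(1))(\mathrm EX)^2$, and $X>0$ with high probability. ∎

In particular, with high probability there are three *basic routes*. One takes $q_0\cdot w$ into $S$, and the other two act on $S$ as a pair of generators of its symmetric group.

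### 5.2 Embedding

Let $d$ be the largest integer with $m2^d\le n/10^4$. For $0\le i\le d$, a *node* at level $i$ is a pair $(s,v)$ with $s\in S$ and
$$v=1^{J+1}e_1\cdots e_i,\qquad e_1,\ldots,e_i\in\{1,01\}.$$
The nodes form $m$ binary trees. The *port* of $(s,v)$ is the state at which the run from $s$ reads the final 1 of $v$. If $s\cdot v=x$, the two children of the node have ports $x$ and $x\cdot0$.

A leaf is *private* if its port is outside $R$ and is not the port of any other node. A string $v$ at level $d$ is *routable* if some route maps $S\cdot vw$ onto $S$. Let $h_v$ be the number of private leaves of the form $(s,v)$.

**Lemma 7.** *With high probability at least $2^d/8$ routable strings $v$ have $h_v\ge m/4$.*

*Proof.* The number of unordered pairs of states with the same 0-successor has mean and variance at most $n/2$. So with high probability the squared in-degrees of the 0-transitions sum to at most $3n$. Condition on the labels and on both stages, assuming this event, the conclusions of Lemma 4 and the existence of the funnel. The 1-transitions outside $R$ are independent and uniform, and $|R|\le2n^{0.51}$. For a uniform state $x$ and any $G\subseteq Q$, Cauchy–Schwarz gives
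$$\Pr[x\in G\text{ or }x\cdot0\in G]\le3\sqrt{|G|/n}.\tag{1}$$

We first show that half the leaves are private. The roots have distinct ports outside $R$. Declare the roots *live* and reserve their ports. Process the live nodes at levels less than $d$ in order of level, revealing the target $x$ of the 1-transition at each port. If $x$ or $x\cdot0$ is reserved or lies in $R$, the node *fails*. Otherwise its children become live and their ports are reserved. These two ports differ, since every state with $x\cdot0=x$ belongs to $I_1\subseteq R$. Thus live nodes have distinct ports outside $R$, and each revealed target is uniform given the past.

By (1), a node at level $i$ fails with conditional probability at most
$$\delta_i=3\sqrt{(|R|+m2^{i+2})/n}.$$
A geometric sum gives $\sum_{i<d}\delta_i\le0.15$ for large $n$. Give each failure at level $i$ weight $1/(m2^i)$, and let $\Phi$ be the total weight. Then $\Phi$ is stochastically dominated by a sum of independent variables with total mean at most $0.15$ and total variance at most $1/m$. So $\Phi\le0.16$ with high probability.

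At every level, the fraction of nodes that are not live is at most $\Phi$. There are at most $2\Phi m2^d$ such nodes in all, and each shares its port with at most one live leaf. The fraction of leaves that are not private is therefore at most $3\Phi<1/2$.

Next fix a string $v$ at level $d$. Starting again from the two stages, reveal only the transitions at the ports of the $m(d+1)$ nodes along $v$. By (1), a port repeats or lies in $R$ with probability $O(md\sqrt{n^{0.51}/n})=o(1)$. The tuple $(s\cdot vw)_{s\in S}$ is thus within $o(1)$ in total variation of $m$ independent samples from $p$, drawn independently of the second stage. Such samples are distinct except with probability at most $m^2\kappa=o(1)$.

Averaging over the second stage and using Lemmas 4 and 6, we find that $v$ is routable with probability $1-o(1)$, uniformly in $v$. By Markov's inequality, with high probability at most $2^d/8$ strings are not routable.

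The routable strings then have at least $3m2^d/8$ private leaves in total. Those with $h_v<m/4$ account for at most $m2^d/4$ of them, and each remaining string accounts for at most $m$. ∎

### 5.3 Reduction and Correctness

Call $M$ *favorable* if it has an $m$-funnel, has the three basic routes, and satisfies the conclusion of Lemma 7. A random $M$ is favorable with high probability. For each routable $v$, let $u_v$ be the first route that maps $S\cdot vw$ onto $S$. Choose the basic routes by a fixed rule as well.

For each routable $v$, we may permute the targets of the 1-transitions at the ports of its private leaves. Call any such modification a *switching*.

A switching changes no label and no transition revealed in the two stages. So it preserves $R$, the funnel, the action of $w$, and the actions of all routes on $I$. By induction on the level it preserves the port of every node, because a private port belongs to no internal node. It also preserves each set $S\cdot v$ at level $d$. Consequently it preserves the private leaves, the routable strings, the routes $u_v$, and favorability.

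The favorable acceptors thus split into classes under switching. For routable $v$ the permuted targets are distinct, so each class $\mathcal C$ has size
$$|\mathcal C|=\prod_{v\text{ routable}}h_v!\ \ge\ (\lceil m/4\rceil!)^{2^d/8}=2^{\Omega(m2^d\log m)}=n^{\Omega(n)}.$$

We define one distribution for the whole class. Its *generators* are the empty string, the two generating basic routes, and the strings $vwu_v$ for routable $v$. Let their number be $r+1\le n/m$. A sample consists of $w$, the basic route taking $q_0\cdot w$ into $S$, and $t=2(r+1)^3m^6$ independent uniform generators. Each generator has length $O(n^{3+1/7})$, so the sample has length at most $n^7$.

Every generator permutes $S$. Different members of $\mathcal C$ give different tuples of permutations, since $wu_v$ is injective on $S\cdot v$. Conditioned on its class, $M$ is uniform in that class. Lemma 2 shows that $f_M$ is $(2/|\mathcal C|)$-diffuse, and Lemma 1 applies with $\alpha=1$. The distribution is constant on the class, so the learner may be given it. Assigning an arbitrary distribution to each unfavorable acceptor, we obtain the following.

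**Theorem 2.** *There are an absolute constant $c>0$ and distributions $D_M$ on strings of length at most $n^7$ with the following property. For a random $n$-state DFA $M$, every $n^{cn}$-learner, even if given $D_M$, has probability $o(1)$ of achieving error at most $1/2-n^{-cn}$.*

This is optimal up to the value of $c$. Under any distribution, estimating the errors of all $2^nn^{2n}$ acceptors with tolerance $\epsilon/2$ finds one with error at most $\epsilon$.

## 6 Arbitrary Distributions on Short Strings

The letters of Section 3 are too long for this setting. We instead move a pair of states, as in [2], and arrange that each block of $O(\log n)$ input symbols selects one of $n^{\Omega(1)}$ hidden bits.

### 6.1 Embedding Parity

Let $3\log n\le L\le n^{1/100}$. In this section put
$$d=\lfloor(\log n)/4\rfloor,\qquad\ell=\lceil2\log n\rceil,\qquad t=\left\lfloor\frac{L-d}{d+1+\ell}\right\rfloor=\Theta(L/\log n).$$
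A *block* is a string $v1u$ with $v\in\Sigma^d$ and $u\in\Sigma^\ell$. Choose independent uniform blocks $W_i=v_i1u_i$, for $1\le i\le t$, independently of $M$, and let $W$ denote their sequence. Fix $q_1\ne q_0$, and put $S_0=\{q_0,q_1\}$ and $S_i=S_{i-1}\cdot W_i$.

Let $\mathcal P$ be the set of prefixes of the strings $W_1\cdots W_{i-1}v1$, for $1\le i\le t+1$ and $v\in\Sigma^d$. Call $(M,W)$ *tree-like* if the states $q\cdot x$, for $q\in S_0$ and $x\in\mathcal P$, are all distinct. Since $|\mathcal P|=O(n^{0.26})$, this holds with high probability.

The *ports* are now the states in the sets $S_{i-1}\cdot v$, for $1\le i\le t$ and $v\in\Sigma^d$. A block $v1u$ is *proper for $i$* if it maps $S_{i-1}$ onto $S_i$, and neither run takes a 1-transition out of a port except at the displayed 1. Let $V_i$ be the set of strings $v\in\Sigma^d$ that begin a block proper for $i$. This set is determined by $M$ and $S_0,\ldots,S_t$. In the tree-like case $W_i$ is proper for $i$, so $v_i\in V_i$.

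**Lemma 8.** *With high probability $|V_i|\ge n^{1/16}$ for all $i$.*

*Proof.* Fix $i$. Given $M$ and $S_{i-1}$, let $\mu_v$ be the law of the set $S_{i-1}\cdot v1u$ for uniform $u$, and let $\mu$ be the average of the laws $\mu_v$. The set $S_i$ has law $\mu$ and at most $n^2$ possible values. Hence
$$\Pr[\mu(S_i)<n^{-2-1/20}]\le n^{-1/20}.\tag{2}$$

Let $G$ be the event that the two runs from $S_0$ on $W_1\cdots W_i$ are disjoint simple paths. The expectation $\mathrm E[\mathbf 1_G\,\mu_{v_i}(S_i)]$ is the probability that $G$ holds and $S_{i-1}\cdot v_i1u'=S_i$, for an independent uniform $u'$. We bound it by counting collisions; a similar count appears in [4].

Reveal only the two original runs, and call their states *old*. Suppose that $G$ holds and $u'\ne u_i$. At the first difference, the two new runs leave distinct old states along unrevealed transitions. If both end at old states, every new state is also left by a newly revealed transition. The new transitions then outnumber the new states by at least two. So at least two of the at most $2\ell$ new transitions hit states seen earlier. There are $O(L)$ such states, and therefore
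$$\mathrm E[\mathbf 1_G\,\mu_{v_i}(S_i)]\le2^{-\ell}+O(\ell^2L^2/n^2)\le n^{-2+1/50+o(1)}.$$
Markov's inequality gives
$$\Pr[G,\ \mu_{v_i}(S_i)>n^{-2+3/40}]\le n^{-1/20}.\tag{3}$$

Call $v$ *light* if $\mu_v(S_i)\le n^{1/8}\mu(S_i)$. By (2) and (3), the probability that $G$ holds and $v_i$ is not light is at most $2n^{-1/20}$.

Given $M$ and all of $S_0,\ldots,S_t$, the block $W_i$ is uniform among the blocks mapping $S_{i-1}$ onto $S_i$. So $v_i=v$ with conditional probability $2^{-d}\mu_v(S_i)/\mu(S_i)$. It follows that
$$\Pr[\,|V_i|<n^{1/16},\ v_i\in V_i,\ v_i\text{ light}\,]\le n^{1/16}n^{1/8}2^{-d}\le2n^{-1/16}.$$
In the tree-like case $G$ holds and $v_i\in V_i$. A union bound over the $t\le n^{1/100}$ values of $i$ completes the proof. ∎

### 6.2 Reduction and Correctness

Call $(M,W)$ *favorable* if it is tree-like, satisfies the conclusion of Lemma 8, and some $v^*\in\Sigma^d$ takes the two states of $S_t$ to states with opposite labels. In the tree-like case the last condition fails with probability $2^{-2^d}$. By averaging, we may fix $W$ so that $M$ is favorable with high probability.

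For $1\le i\le t$ and $v\in\Sigma^d$, *switching at $(i,v)$* exchanges the targets of the 1-transitions out of the two ports in $S_{i-1}\cdot v$. By induction on length, it preserves the set $S_0\cdot x$ for every $x\in\mathcal P$. So it preserves the tree-like property, the sets $S_i$, the ports and the choices of $v^*$. A proper block remains proper, since its two runs are either unchanged or exchange their continuations. As switching is an involution, the sets of proper blocks are preserved.

The favorable acceptors again split into classes. A uniform member of a class is obtained from a fixed member $M_0$ by choosing independent fair signs $\sigma_{i,v}$ and switching wherever the sign is negative.

The distribution for the class chooses independent uniform $a_i\in V_i$. It concatenates, for $i=1,\ldots,t$, the first block proper for $i$ that begins with $a_i$, and appends the first choice of $v^*$. On the resulting string $x$,
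$$f_M(x)=f_{M_0}(x)\prod_{i=1}^t\sigma_{i,a_i}.$$
Labels of distinct strings in the support are therefore uncorrelated. For every $g$ with $|g|\le1$,
$$\mathrm E\langle g,f_M\rangle^2\le\prod_i|V_i|^{-1}\le n^{-t/16}=2^{-\Omega(L)}.$$
Lemma 1 now gives the following.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $3\log n\le L\le n^{1/100}$, there are distributions $D_M$ on strings of length at most $L$ with the following property. For a random $n$-state DFA $M$, every $2^{cL}$-learner, even if given $D_M$, has probability $o(1)$ of achieving error at most $1/2-2^{-cL}$.*

This too is optimal up to the value of $c$, since one query per string, with tolerance $\epsilon2^{-L-2}$, learns any concept to error $\epsilon$. In particular, polynomially many statistical queries suffice for all distributions exactly when the length bound is $O(\log n)$.

## 7 Discussion

Random DFAs remain hard for statistical queries when the distribution is fixed and announced before the target is drawn. When the distribution may be chosen afterwards, they are as hard as arbitrary DFAs, up to a constant in the exponent.

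We do not know whether the exponent $\log\log n$ in Theorem 1 is optimal, or whether a fixed distribution can make constant error hard to achieve. It would be interesting to prove a bound of $2^{\Omega(\min(L,\,n\log n))}$ for the lengths between those of Theorems 2 and 3. Finally, the proof of Theorem 1 applies the same part of the target many times on one input, and so it does not give a fixed hard distribution for random DNF formulas or random decision trees.

## References

1. D. Angluin and D. Chen. Learning a random DFA from uniform strings and state information. In *ALT*, 2015.
2. D. Angluin, D. Eisenstat, L. Kontorovich, and L. Reyzin. Lower bounds on learning random structures with statistical queries. In *ALT*, pages 194–208, 2010.
3. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, pages 253–262, 1994.
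4. Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.
5. A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.
6. J. D. Dixon. The probability of generating the symmetric group. *Mathematische Zeitschrift*, 110:199–205, 1969.
7. B. Fish and L. Reyzin. Open problem: Meeting times for learning random automata. In *COLT*, pages 8–11, 2017.
8. Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation*, 138(1):23–48, 1997.
9. G. Giapitzakis, K. Fountoulakis, E. Nichani, and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. In *COLT*, pages 2639–2678, 2026.
10. M. Kearns and L. G. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. In *STOC*, pages 433–444, 1989.
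11. M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6):983–1006, 1998.
12. J. F. C. Kingman. The coalescent. *Stochastic Processes and their Applications*, 13(3):235–248, 1982.
13. C. Nicaud. Fast synchronization of random automata. arXiv:1404.6962, 2014.
14. L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *J. Comput. Syst. Sci.*, 41(3):430–467, 1990.
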